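# Locally Weighted Concordance Learning for Individual Treatment Regimes: Optimal Rates for Every Monotone Link

Claude

*Autonomous unpublished manuscript*

**Abstract.** Concordance learning estimates a linear index that ranks patients by their benefit from treatment. Peng, Zhou and Lu (2026) proposed semi-supervised versions and obtained root-$n$ normal limits under differentiability conditions. We show how far their conclusions can be improved when the treatment contrast is a monotone function $Q$ of the index. To every such link we attach an explicit rate $\delta_n(Q)$, of order between $n^{-1}$ and $n^{-1/2}$. One doubly robust weighted concordance estimator attains this rate for all $Q$, with no logarithmic loss and only two moments of the outcome. The rate is faster than root-$n$ exactly when $Q$ is not the integral of a square-integrable function on the working interval. For links with a square-integrable derivative, a one-step correction attains the semiparametric efficiency bound without further smoothness. Matching lower bounds hold with unlimited outcome-unlabeled data.

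*Keywords:* Adaptive estimation; Monotone index model; Semiparametric efficiency; Semi-supervised inference

## 1 Introduction

An individualized treatment rule uses a patient's covariates $X$ to choose a treatment $A$ that makes the outcome $Y$ large. In medical records, $(X,A)$ is often available for many patients and $Y$ for few. It is then important to know how accurately a rule can be learned from a given number of outcomes.

Concordance-assisted learning (Fan et al., 2017) seeks an index $\beta'X$ that orders patients as the treatment contrast does. Peng, Zhou and Lu (2026) added outcome-unlabeled records by kernel imputation. Their Theorem 5.1 gives root-$n$ normal limits when the propensity score is known. Their Theorem 5.2 gives doubly robust limits when the contrast is $Q(\beta^{*\prime}X)$ with $Q$ increasing, the model used in all their simulations. These results rest on a smooth second-order expansion of the criterion. They leave open whether the rate or the variance is optimal.

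The root-$n$ rate is also the benchmark for rank estimators (Han, 1987; Sherman, 1993; Cavanagh and Sherman, 1998), which Fan et al. (2020) studied in increasing dimension. For monotone index regression, Balabdaoui, Durot and Jankowski (2019) proved a cube-root bound for least squares. Balabdaoui, Groeneboom and Hendrickx (2019) obtained root-$n$ score estimators under smoothness. Efficiency for smooth links was studied by Newey and Stoker (1993), by Subbotin (2008) through weighted rank criteria, and by Liang and Yu (2022) for treatment contrasts. Faster rates are known when the type of singularity is specified, as for cusps (Ibragimov and Has'minskii, 1981) and threshold boundaries (Yu and Fan, 2021). We know of no earlier result that gives the optimal rate at an arbitrary unknown monotone link.

This paper has three results. Theorem 1 identifies that rate and attains it adaptively, with double robustness. Theorem 2 attains the smallest asymptotic variance under the sole smoothness requirement $Q'\in L^2$. Together they parallel the theorem of Stone (1975) for a location parameter. Theorem 3 gives one estimator that makes these gains within the index model and reduces to that of Peng et al. outside it. Our design condition differs from theirs, and we claim no gain outside the index model.

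Section 2 gives the notation and defines the rate. Sections 3 and 4 describe the estimators, and Section 5 states their properties. Examples and remarks follow in Sections 6 and 7. All proofs are in the supplementary material at the end.

## 2 Methodology

### 2.1 Data representation

The labeled sample $\mathcal L$ consists of $n$ independent copies of $Z=(Y,X,A)$, where $A\in\{0,1\}$, $X\in\mathbb R^p$, and $p\ge2$ is fixed. An independent sample $\mathcal U$ contains $N$ copies of $(X,A)$. Write
$$\pi(x)=P(A=1\mid X=x),\qquad \mu_a(x)=E(Y\mid X=x,A=a),\qquad D=\mu_1-\mu_0 .$$
Under consistency and no unmeasured confounding, $D$ is the conditional treatment effect. The monotone index model is
$$D(X)=Q(S),\qquad S=\beta^{*\prime}X,\qquad \|\beta^*\|=1, \tag{1}$$
with $Q$ nondecreasing and right-continuous.

Let $\nu$ and $\varpi$ be working versions of $\mu_0$ and $\pi$. We treat them as nonrandom. By conditioning, this covers functions fitted on $\mathcal U$ or on held-out labeled data. Put
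$$V=\frac{\{Y-\nu(X)\}\{A-\varpi(X)\}}{\varpi(X)\{1-\varpi(X)\}},\qquad W=\frac{A}{\varpi(X)} .$$
Direct calculation gives
$$E(V\mid X)=E(W\mid X)D(X)+b(X),\qquad b=\frac{(\mu_0-\nu)(\pi-\varpi)}{\varpi(1-\varpi)} . \tag{2}$$

### 2.2 Weighted concordance learning

For $m$ labeled subjects and a symmetric weight $H\ge0$, define
$$\hat C_H(\beta)=\frac1{m(m-1)}\sum_{i\ne j}H(X_i,X_j)(V_iW_j-V_jW_i)\operatorname{sgn}\{\beta'(X_i-X_j)\}.$$
The choice $H\equiv1$ gives the doubly robust estimator of Fan et al. (2017), which we call the *unweighted estimator*. If (1) holds and $b=0$, then $\beta^*$ maximizes $E\hat C_H$ for every $H$. We may therefore concentrate the weight where $Q$ rises fastest.

### 2.3 Resolvable information

Fix a working interval $\mathcal J$ inside the range of $S$, made of consecutive intervals $(a,a+h_0]$ called *roots*. A *cell* is a root or an interval obtained from one by repeated halving. For $I=(a,a']$, write $Q(I)=Q(a')-Q(a)$. Let $kI$ be the concentric half-open interval of length $k|I|$.

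For $t>0$, start from the roots and halve a cell $I$ whenever $t|I|Q(I)^2>1$. Call the final partition $\mathcal P_t$, and set
$$\mathcal I_t=\sum_{I\in\mathcal P_t}\frac{Q(I)^2}{|I|},\qquad \delta_t=\delta_t(Q)=(t\,\mathcal I_t)^{-1/2}. \tag{3}$$
For $t=n$, a cell is halved when the rise of $Q$ across it exceeds $(n|I|)^{-1/2}$, the order of the standard error of a cell average. Thus $\mathcal I_n$ is the part of $\int_{\mathcal J}Q'^2$ that $n$ observations can resolve. Partitions of this kind go back to Birman and Solomyak (1967).

## 3 Learning with an arbitrary monotone link

The estimator repeats a refinement stage. A stage receives a unit vector $\tilde\beta$, a radius $r$ equal to a cell length, a threshold $T\ge1$, and two fresh labeled samples of size $m$.

*Step 1: weights.* Use the first sample. For an interval $E$, let $N_E$, $V_E$ and $W_E$ be the sums of $1$, $V_i$ and $W_i$ over subjects with $\tilde\beta'X_i\in E$. A cell $I$ of length $h\ge r$ has two *windows*, $I+2h$ and $I-2h$. Put
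$$\hat\Delta_I=V_{I+2h}/W_{I+2h}-V_{I-2h}/W_{I-2h}.$$
The cell *passes* if both windows satisfy
$$W_E\ge\max(N_E,mh)/\sqrt T \tag{4}$$
and $\hat\Delta_I\ge T/\sqrt{mh}$. It is *selected* if it and all its ancestors pass. For $s\in\mathcal J$, let $\hat\kappa(s)$ be the largest of $1$ and the ratios $\hat\Delta_I/|I|$ over selected cells containing $s$.

*Step 2: maximization.* The function $\hat\kappa$ has a constant value $\hat\kappa_B$ on each cell $B$ of length $r$. Set
$$H(x,x')=\sum_{|B|=r}\hat\kappa_B\,\mathbf 1\{\tilde\beta'x\in5B,\ \tilde\beta'x'\in5B\}. \tag{5}$$
On the second sample, let $\beta^+$ maximize $\hat C_H$ over unit vectors within distance $r$ of $\tilde\beta$.

*Step 3: radius.* Put $\hat\rho=T^6/(\sqrt m\,\|\hat\kappa\|_2)$, where $\|\cdot\|_2$ is the Lebesgue $L^2$ norm. If $\hat\rho<r$, return $\beta^+$ and the smallest cell length that is at least $\hat\rho$. Otherwise return $(\tilde\beta,r)$.

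Start with the unweighted estimator from half of $\mathcal L$ and the radius $h_0$. For $k=k_n,k_n-1,\dots,1$, where $k_n=\lceil\log_2\log n\rceil$, run a stage with sample size $m_k=\lfloor n2^{-k-2}\rfloor$ and threshold $2^kT$. Denote the output by $(\hat\beta_T,\hat r_T)$. The successive narrowing resembles the multistage change-point method of Lan, Banerjee and Michailidis (2009), although we do not choose the design points.

We remove the choice of $T$ by intersecting confidence sets, as in Devroye et al. (2016). For $1\le j\le\lceil\log_2n\rceil$, let $\mathcal B_j$ be the set of unit vectors within $\hat r_{2^j}$ of $\hat\beta_{2^j}$. Take the smallest $j$ for which $\bigcap_{l\ge j}\mathcal B_l$ is nonempty. Our estimator $\hat\beta$ is any point of that intersection.

## 4 Learning with a link of finite information

When $Q'\in L^2$, the relevant quantities are
$$\sigma^2(x)=\frac{\operatorname{Var}(Y\mid x,A=1)}{\pi(x)}+\frac{\operatorname{Var}(Y\mid x,A=0)}{1-\pi(x)},\qquad w=\sigma^{-2},$$
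$$\xi(S)=\frac{E\{w(X)X\mid S\}}{E\{w(X)\mid S\}},\qquad U=X-\xi(S),\qquad \mathbf M=E\{w(X)Q'(S)^2UU'\}.$$
We use a cross-fitted one-step construction (Schick, 1986). Split $\mathcal L$ into a training half and an evaluation half.

On one half of the training data, compute the unweighted estimator $\tilde\beta$. Also regress $Y$ and $Y^2$ on $X$ in each arm by a universally $L^1$-consistent method, such as nearest neighbors (Stone, 1977). With $\varpi$ in place of $\pi$, this gives $\hat\mu_a$ and $\hat\sigma^2=1/\hat w$. Truncate them to $[-K,K]$ and $[1/K,2K^2]$, with $K$ as in Section 5.

Let $g$ and $\eta$ be powers of two within a factor two of $1/\log n$ and $n^{-2/3}$, respectively. On the rest of the training data, let $\hat Q_j$ be the average of $V$ over $|\tilde\beta'X-jg|\le g^3$. On $(jg,(j+1)g]$, put $\hat q=(\hat Q_{j+1}-\hat Q_j)/g$ if both averages involve at least $\sqrt n$ subjects. Otherwise put $\hat q=0$.

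Stratify the evaluation half by the interval $(j\eta,(j+1)\eta]$ containing $\tilde S_i=\tilde\beta'X_i$. Let $\bar X_i$ be the $\hat w$-weighted mean of the covariates in the stratum of subject $i$. Define
$$G_i=\hat q(\tilde S_i)(\mathrm{Id}-\tilde\beta\tilde\beta')(X_i-\bar X_i),$$
$$R_i=\hat\mu_1(X_i)-\hat\mu_0(X_i)+\frac{\{A_i-\varpi(X_i)\}\{Y_i-\hat\mu_{A_i}(X_i)\}}{\varpi(X_i)\{1-\varpi(X_i)\}},$$
and compute
$$\tilde\beta+\Big\{\sum_i\hat w(X_i)G_iG_i'\Big\}^{\dagger}\sum_i\hat w(X_i)G_iR_i , \tag{6}$$
where $\dagger$ is the Moore–Penrose inverse. Exchange the halves, average the two results and normalize. Call the result $\hat\beta_{\rm eff}$.

To guard against failure of (1), let $P_n$ be the empirical measure of $\mathcal L$, and put
$$\hat\tau=\inf_{\|\beta\|=1}\ \sup_{B_1,B_2}\big\{P_n(V\mathbf 1_{B_1})P_n(B_2)-P_n(V\mathbf 1_{B_2})P_n(B_1)\big\}.$$
The supremum is over closed balls in $\mathbb R^p$ with $\max_{B_1}\beta'x<\min_{B_2}\beta'x$. Fix any sequence $\ell_n\to\infty$ and any fallback estimator $\bar\beta$, such as one of those of Peng et al. With $T_n=\ell_n^{1/14}$, define
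$$\hat\beta_{\rm c}=\begin{cases}\bar\beta,&\hat\tau>n^{-1/4},\\ \hat\beta_{\rm eff},&\hat\tau\le n^{-1/4}\text{ and }\|\hat\beta_{\rm eff}-\hat\beta\|\le\hat r_{T_n},\\ \hat\beta,&\text{otherwise.}\end{cases}$$

## 5 Properties of the proposed estimators

Let $K\ge2$. Throughout, $c$ and $C$ denote positive constants that depend only on $p$, $K$ and $h_0$.

**Condition 1.** The covariates are supported on a compact convex subset $\mathcal X$ of the unit ball, with a density between $1/K$ and $K$ there.

**Condition 2.** Model (1) holds with $|Q|\le K$ and $Q(\mathcal J)\ge1/K$. Every point within $5h_0$ of $\mathcal J$ lies in the range of $S$. At each of the two endpoints $a$ of $\mathcal J$, we have $|Q(s)-Q(a)|\le K|s-a|$ for all $s$.

**Condition 3.** Both $\pi$ and $\varpi$ take values in $[1/K,1-1/K]$. Also $|\nu|\le K$, $E(Y^2\mid X,A)\le K$, and $|(\mu_0-\nu)(\pi-\varpi)|\le Kn^{-1/2}$.

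**Condition 4.** The link is absolutely continuous with $Q'\in L^2$. Also $\sigma^2\ge1/K$, $E(|Y|^3\mid X,A)\le K$, and $\sup|\varpi-\pi|=O(n^{-1/2})$.

Condition 1 requires no continuity of the density. Model (1) survives the deletion of subjects whose covariates lie outside a given set, so a Gaussian design can be reduced to Condition 1 by trimming and rescaling. The endpoint requirement in Condition 2 excludes no link. A bounded monotone function is differentiable almost everywhere, so the requirement holds for some $K$ almost surely after a random shift of $\mathcal J$.

The product bound in Condition 3 is automatic when $\pi$ is known. It also covers the doubly robust setting, in which either $\pi$ or $\mu_0$ is estimated uniformly at rate $n^{-1/2}$ and the other model is wrong. The estimator $\hat\beta$ does not use $K$.

Let $\mathcal N_n(Q)$ be the set of links that satisfy Condition 2 and agree with $Q$ at the endpoints of all cells of $\mathcal P_n$. They all have the same $\mathcal P_n$ and $\delta_n$. On a cell $I\in\mathcal P_n$, each differs from $Q$ by at most $(n|I|)^{-1/2}$.

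**Theorem 1.** *Under Conditions 1–3, the following hold for $n\ge C$.*

*(a) For every $t>0$,*
$$P\{\|\hat\beta-\beta^*\|>t\,\delta_n(Q)\}\le Ct^{-1/14}.$$

*(b) For every $T\ge1$, with probability at least $1-C/T-C/\sqrt n$,*
$$\|\hat\beta_T-\beta^*\|\le\hat r_T\le CT^{14}\delta_n(Q).$$

*(c) We have $c/n\le\delta_n(Q)\le C/\sqrt n$. If $Q$ is absolutely continuous on $\mathcal J$ with $\int_{\mathcal J}Q'^2<\infty$, then $n\delta_n^2\to1/\int_{\mathcal J}Q'^2$. For every other link, $n\delta_n^2\to0$, and hence $\sqrt n(\hat\beta-\beta^*)\to0$ in probability.*

*(d) Let $P_{\beta,\tilde Q}$ keep the law of $(X,A)$ and set $Y=A\tilde Q(\beta'X)+\epsilon$, with $\epsilon$ an independent standard normal variable. For every $N$ and every estimator $\check\beta$, even one that knows the law of $(X,A)$,*
$$\sup_{\tilde Q\in\mathcal N_n(Q)}\ \sup_{\|\beta\|=1,\ \|\beta-\beta^*\|\le2c\delta_n}P_{\beta,\tilde Q}\{\|\check\beta-\beta\|\ge c\,\delta_n(Q)\}\ge\tfrac14 .$$

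The proof of (a) uses only a margin of $4h_0$ in Condition 2, so (a) holds uniformly over the laws in (d). Thus $\delta_n(Q)$ is the minimax rate over this neighborhood of $Q$, and one estimator attains it for all $Q$.

**Theorem 2.** *Fix a law satisfying Conditions 1–4. Then $\mathbf M$ has rank $p-1$, and*
$$\sqrt n(\hat\beta_{\rm eff}-\beta^*)\to N(0,\mathbf M^\dagger)\quad\text{in distribution.}$$
*If an estimator based on $\mathcal L$ and $\mathcal U$ is regular in model (1) and its limit law has covariance $\Sigma$, then $\Sigma\succeq\mathbf M^\dagger$. This holds however large $N$ is.*

We compare with all regular estimators, rather than with the matrix $\Sigma_\lambda$ of Peng et al., for the following reason. Under (1), their function $\varrho(\cdot,x)$ is maximized at $\beta^*$ for each $x$, so their matrices $\Delta$ and $\Gamma$ vanish. The printed $\Sigma_\lambda$ is then zero at $\lambda=1$, whatever the noise level. The outcome noise appears to have been omitted from $\Delta$. Section 6 gives a direct comparison with their pooled covariance.

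**Theorem 3.** *Fix a law and $\nu$. Suppose that $\varpi=\pi$, that $EV^2<\infty$, and that $\beta'X$ has no atoms for any unit $\beta$.*

*(a) If (1) holds for no index and link, then $P(\hat\beta_{\rm c}=\bar\beta)\to1$.*

*(b) Under Conditions 1–3, $\|\hat\beta_{\rm c}-\beta^*\|=O_p\{\ell_n\delta_n(Q)\}$.*

*(c) Under Conditions 1–4, $\sqrt n(\hat\beta_{\rm c}-\beta^*)\to N(0,\mathbf M^\dagger)$ in distribution.*

The factor $\ell_n$ may diverge arbitrarily slowly. As usual for pretest estimators, Theorem 3 is pointwise, and it says nothing about local departures from (1).

## 6 Examples

*Jumps.* Suppose that $Q$ has a jump of height $v$ in $\mathcal J$. The cell of $\mathcal P_n$ containing it has length at most $1/(nv^2)$, so $\mathcal I_n\ge nv^4$. Hence $\delta_n\asymp n^{-1}$, whatever $Q$ does elsewhere.

*Cusps.* Let $Q(s)=\operatorname{sgn}(s-s_0)|s-s_0|^\alpha$ on $[-1,1]$, with $s_0$ interior to $\mathcal J$ and $0<\alpha<1$. A cell of length $l$ at distance $d$ from $s_0$ has $Q(I)\asymp l(d+l)^{\alpha-1}$. The final cells with $d\le l$ therefore have length of order $h=n^{-1/(1+2\alpha)}$. On each other final cell, $Q'$ varies by a bounded factor. So $\mathcal I_n\asymp h^{2\alpha-1}+\int_h^1s^{2\alpha-2}ds$, and
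$$\delta_n\asymp\begin{cases}n^{-1/(1+2\alpha)},&\alpha<1/2,\\ (n\log n)^{-1/2},&\alpha=1/2,\\ n^{-1/2},&\alpha>1/2.\end{cases}$$

*A smooth link.* Cases II and III of Peng et al. have standard Gaussian covariates, $Q(s)=s^3$ and $\sigma^2\equiv1$. Let $\varphi$ be the standard normal density and $\Pi=\mathrm{Id}-\beta^*\beta^{*\prime}$. Their Hessian is $-2E\{\varphi(S)Q'(S)\}\Pi$, and conditioning on $X$ gives $\Delta_2\succeq4E\{\varphi(S)^2\}\Pi$. Their formula thus yields
$$\Sigma_{pl}\succeq\frac{E\{\varphi(S)^2\}}{[E\{\varphi(S)Q'(S)\}]^2}\,\Pi=\frac{8}{9\sqrt3}\,\Pi .$$
In contrast, $\mathbf M^\dagger=\Pi/27$, which is smaller by a factor of at least $8\sqrt3\approx13.9$. Theorem 2 approaches this value as the trimming ball grows.

## 7 Discussion

Our estimators use $\mathcal U$ only to fit the propensity score or to form the fallback, while the lower bounds allow the law of $(X,A)$ to be known. In a randomized study satisfying our conditions, unlabeled records therefore improve neither the optimal rate nor the optimal variance. For the variance, this agrees with the theory of well-specified parameters in Xu, Witten and Shojaie (2025).

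The powers of $T$ were chosen for ease of proof, and we have not studied finite-sample performance. Two questions remain: the limit law when the information is infinite, and the contribution of singularities at the extreme values of the index, outside $\mathcal J$.

## Supplementary material: proofs

### S1 Preliminaries

Under Condition 1, every $\beta'X$ with $\|\beta\|=1$ has density at most $C$. The set $\mathcal X$ has volume at least $1/K$, so it contains a ball of radius $c$. Taking the convex hull of that ball with a point where $\beta'x$ is extreme gives the following fact.

**(G)** If $s$ lies in the range of $\beta'X$, at distance at least $h_0$ from its ends, then $\mathcal X$ contains a ball of fixed radius $c_0\le1$ centered on $\{\beta'x=s\}$. In particular, the density of $\beta'X$ at $s$ is at least $c$.

Put $\varepsilon=V-WQ(S)$. By (2) and Condition 3,
$$0\le W\le K,\quad E(W\mid X)\ge c,\quad |E(\varepsilon\mid X)|\le Cn^{-1/2},\quad E(\varepsilon^2\mid X)\le C. \tag{7}$$

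For a cell length $r$, define $\mathcal P_t(r)$, $\mathcal I_t(r)$ and $\delta_t(r)$ as in (3), except that cells of length $r$ are never halved. The value $r=0$ means no restriction.

**Lemma 1.** *The quantity $\mathcal I_t(r)$ is nondecreasing in $t$ and nonincreasing in $r$. For $a\ge1$,*
$$c\le\mathcal I_t(r)\le C(1+t),\qquad \mathcal I_{at}(r)\le2a\,\mathcal I_t(r),\qquad \delta_t(r)\le\max\{\sqrt2\,\delta_t,\sqrt{2r\delta_t}\}.$$

*Proof.* By Cauchy–Schwarz, $\sum Q(I)^2/|I|$ cannot decrease under refinement. This gives monotonicity and $\mathcal I_t(r)\ge Q(\mathcal J)^2/|\mathcal J|\ge c$.

If a cell $B$ is halved at parameter $t$, every final cell inside it has length greater than $1/\{2tQ(B)^2\}$. Together these cells contribute at most $2tQ(B)^4$. Applying this to the roots gives $\mathcal I_t(r)\le C(1+t)$.

A cell $B\in\mathcal P_t(r)$ that is halved at parameter $at$ satisfies $t|B|Q(B)^2\le1$. Its new contribution is therefore at most $2atQ(B)^4\le2aQ(B)^2/|B|$. This proves the second inequality.

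Applying the same bound to the cells of length $r$ in $\mathcal P_t(r)$ gives $\mathcal I_t\le\mathcal I_t(r)+2tr^2\mathcal I_t(r)^2$. Equivalently, $\delta_t^{-2}\le\delta_t(r)^{-2}+2r^2\delta_t(r)^{-4}$. One of the two terms is at least $\delta_t^{-2}/2$, which proves the third inequality. ∎

**Lemma 2.** *Let $F$ be absolutely continuous with $F'\in L^2$. Let $d:\mathcal X\to\mathbb R$ have Lipschitz constant at most $1/2$ and satisfy $|d|\le\gamma$. Then*
$$\|F(S+d(X))-F(S)\|_{L^2(P)}\le C\gamma\|F'\|_2 .$$
*For fixed $F$, as $\gamma\to0$ and uniformly in $d$,*
$$\|F'(S+d(X))-F'(S)\|_{L^2(P)}\to0,\qquad \|F(S+d(X))-F(S)-F'(S)d(X)\|_{L^2(P)}=o(\gamma).$$

*Proof.* For $0\le v\le1$, the function $\beta^{*\prime}x+vd(x)$ increases with slope at least $1/2$ along $\beta^*$. Hence $S+vd(X)$ has density at most $C$. Now use $F(S+d)-F(S)=d\int_0^1F'(S+vd)\,dv$. The first claim is immediate. The other two hold when $F'$ is continuous with compact support. They extend to $F'\in L^2$ by approximation and the density bound. ∎

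### S2 One refinement stage

In this section $2\le m\le n$, and $\tilde\beta$ is a fixed unit vector with $\|\tilde\beta-\beta^*\|\le r\le h_0$. Thus $|\tilde\beta'X-S|\le r$.

**Lemma 3.** *Write $\mathcal I=\mathcal I_m(r)$. For $T\ge C$, with probability at least $1-C/T$,*
$$cT^{-2}\mathcal I\le\|\hat\kappa\|_2^2\le T^2\mathcal I,\qquad \int_{\mathcal J}\hat\kappa\,dQ\ge cT^{-2}\mathcal I .$$

*Proof.* All cells considered have length at least $r$. For a cell $I=(a,a+h]$, let $\varepsilon_E$ be the sum of the $\varepsilon_i$ in a window $E$, and put
$$e_I=\sum_{E=I\pm2h}\frac{\sqrt T\,|\varepsilon_E|}{\max(N_E,mh)} .$$
Subjects in the right window have $S\in(a+h,a+4h]$, and those in the left window have $S\in(a-3h,a]$. So whenever (4) holds for both windows,
$$Q(I)-e_I\le\hat\Delta_I\le Q(7I)+e_I . \tag{8}$$
By (7) and $N_E\le n$, the conditional second moment of $\varepsilon_E$ given the covariates is at most $CN_E$. Therefore
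$$E(e_I^2\mid X_1,\dots,X_m)\le CT/(mh). \tag{9}$$
The windows of a proper descendant of $I$ lie in $(a-h,a+2h]$, which misses both windows of $I$. Hence the variables $e_I$ along a chain of nested cells are independent given the covariates.

*Lower bounds.* By (G), each window has probability between $ch$ and $Ch$. Chebyshev's inequality shows that, for $T\ge C$, (4) fails with probability at most $C/(mh)$. Suppose that $mhQ(I)^2>4T^2$. By (8), (9) and the boundedness of $Q$, the cell passes and has $\hat\Delta_I\ge Q(I)/2$, except with probability at most $CT/\{mhQ(I)^2\}$.

Let $t=m/(4T^2)$ and $B\in\mathcal P_t(r)$. The preceding bound applies to every proper ancestor of $B$, and $mhQ(I)^2$ at least doubles from a cell to its parent. So with probability at least $1-C/T$, the parent of $B$ is selected and
$$\hat\kappa\ge c\,Q(B)/|B|\quad\text{on }B. \tag{10}$$
If $B$ is a root, (10) follows from $\hat\kappa\ge1$.

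By Markov's inequality, with probability at least $1-C/T$, the cells satisfying (10) carry at least half of the sum $\mathcal I_t(r)$. Both $\|\hat\kappa\|_2^2$ and $\int\hat\kappa\,dQ$ are then at least $c\,\mathcal I_t(r)$. Lemma 1 gives $\mathcal I_t(r)\ge\mathcal I/(8T^2)$.

*Upper bound.* Let $q=Q(B)/|B|$ on each $B\in\mathcal P_m(r)$, and $q=0$ off $\mathcal J$. Its Hardy–Littlewood maximal function $q^*$ satisfies $\|q^*\|_2^2\le C\|q\|_2^2=C\mathcal I$.

Call a cell *heavy* if $m|I|Q(I)^2>1$. Ancestors of heavy cells are heavy, so a heavy cell is a union of cells of $\mathcal P_m(r)$. The minimal heavy cells are disjoint. Summing a geometric series over their ancestors gives
$$\sum_{I\text{ heavy}}\frac1{m|I|^2}\le\frac43\sum_{I\text{ minimal heavy}}\frac{Q(I)^2}{|I|}\le\frac43\,\mathcal I .$$

Call a cell *large* if $m|I|Q(7I)^2>T^2/4$, and *small* otherwise. Descendants of small cells are small. Take $T\ge28$, and let $I$ be a large cell of length $h$. There are two cases.

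- If $Q(7I\cap\mathcal J)\ge Q(7I)/2$, some cell $I'\subset7I$ of length $h$ has $Q(I')\ge Q(7I)/14$. This cell is heavy, so $Q(I')/h$ is the average of $q$ over $I'$. Each $I'$ arises from at most seven cells $I$.
- Otherwise $7I$ extends beyond $\mathcal J$, which happens for at most six cells of each length. Condition 2 gives $Q(7I)\le12Kh$. Since $I$ is large, $1/(mh^2)\le Ch$.

Since $\mathcal I\ge c$, the two cases give
$$\sum_{I\text{ large}}\frac1{m|I|^2}\le C\mathcal I,\qquad \frac{Q(7I)}{|I|}\le C\{1+q^*(s)\}\quad\text{for }s\in I,\ I\text{ large}. \tag{11}$$

If a small cell passes, (8) forces $e_I\ge T/(2\sqrt{m|I|})$ and $\hat\Delta_I\le2e_I$. By (9), the first of these events has conditional probability at most $C/T\le1/16$.

Let $I_0$ be a maximal small cell. It is a root or a child of a large cell. It has at most $2^j$ descendants at depth $j$, and selection of one of them requires $j$ small ancestors to pass. Conditional independence and (9) give
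$$E\sum_{I\subset I_0,\ I\text{ selected}}\frac{\hat\Delta_I^2}{|I|}\le\sum_{j\ge0}2^j\,16^{-j}\,\frac{CT\,4^j}{m|I_0|^2}\le\frac{CT}{m|I_0|^2}.$$
By (11), the sum of these bounds over $I_0$ is at most $CT\mathcal I$. Using (8), (9) and (11) for the large cells, we obtain
$$E\|\hat\kappa\|_2^2\le C\int_{\mathcal J}(1+q^*)^2+2\sum_{I\text{ large}}\frac{Ee_I^2}{|I|}+CT\mathcal I\le CT\mathcal I .$$
Markov's inequality completes the proof. ∎

The next lemma uses a standard maximal inequality (Nolan and Pollard, 1987; Chen and Kato, 2020, Section 5). Let $U_mf$ be the second-order U-statistic with kernel $f$. For a VC-type class of symmetric kernels with envelope $F$,
$$E\sup_f|U_mf-Ef|\le C\big\{m^{-1/2}\|E(F\mid Z_1)\|_{L^2}+m^{-1}\|F\|_{L^2}\big\}, \tag{12}$$
where $C$ depends only on the VC characteristics.

**Lemma 4.** *Use in (5) a fixed function $\kappa\ge1$ that is constant on cells of length $r$. Put $\lambda=\int_{\mathcal J}\kappa\,dQ$ and $\rho=\|\kappa\|_2/(\sqrt m\,\lambda)+1/m$. Then, for $T\ge1$,*
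$$P(\|\beta^+-\beta^*\|>T\rho)\le C/T .$$
*The unweighted estimator has error greater than $T/\sqrt m$ with probability at most $C/T$.*

*Proof.* Write $\omega_i=E(W_i\mid X_i)$ and $d_\beta=\operatorname{sgn}(S_1-S_2)-\operatorname{sgn}\{\beta'(X_1-X_2)\}$. Put
$$L(\beta)=E\big[H(X_1,X_2)\,\omega_1\omega_2\{Q(S_1)-Q(S_2)\}d_\beta\big].$$
The integrand is nonnegative.

*Curvature.* Write a feasible $\beta\ne\beta^*$ as $\beta^*\cos\theta+u\sin\theta$, where $u\perp\beta^*$ is a unit vector and $\sin\theta\ge0$. Let $\gamma=\|\beta-\beta^*\|\le2r$. For $s\in\mathcal J$, take the ball in (G), with center $x_s$. Consider the event that $X_1$ and $X_2$ lie in this ball and
$$0<S_1-s<\frac{c_0\gamma}4,\quad 0<s-S_2<\frac{c_0\gamma}4,\quad u'(X_1-x_s)<-\frac{c_0}4,\quad u'(X_2-x_s)>\frac{c_0}4 .$$
It has probability at least $c\gamma^2$. On it, $\beta'(X_1-X_2)<0$. This is clear if $\cos\theta\le0$, and otherwise follows from $\gamma\cos\theta\le\sin\theta$. Both pilot indices lie in $5B$, where $B\ni s$ is the cell of length $r$, so $H\ge\kappa(s)$. For $S_2<S_1$, we have $Q(S_1)-Q(S_2)=\int\mathbf 1\{S_2<s\le S_1\}\,dQ(s)$. Fubini's theorem now gives
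$$L(\beta)\ge c\lambda\|\beta-\beta^*\|^2 . \tag{13}$$

*Fluctuation.* For $\|\beta-\beta^*\|\le\gamma$, the function $d_\beta$ vanishes unless $|S_1-S_2|\le2\gamma$. The kernels of $\hat C_H(\beta^*)-\hat C_H(\beta)$ are a fixed function times $d_\beta$. They form a VC-type class, with characteristics depending only on $p$ and with envelope
$$F=2H\,|V_1W_2-V_2W_1|\,\mathbf 1\{|S_1-S_2|\le2\gamma\}.$$
We have $H(x,x')\le\bar\kappa(x):=\sum_B\kappa_B\mathbf 1\{\tilde\beta'x\in5B\}$ and $E\bar\kappa(X)^2\le C\|\kappa\|_2^2$. Hence
$$EF^2\le C\gamma\|\kappa\|_2^2,\qquad E(F\mid Z_1)\le C\gamma\bar\kappa(X_1)(1+|V_1|).$$
By (7), the mean of the kernel differs from $L(\beta)$ by at most $C\gamma\|\kappa\|_2/\sqrt n$. For $\gamma\ge1/m$, inequality (12) therefore gives
$$E\sup_{\|\beta-\beta^*\|\le\gamma}\big|\hat C_H(\beta^*)-\hat C_H(\beta)-L(\beta)\big|\le C\gamma\|\kappa\|_2/\sqrt m .$$

Since $\beta^*$ is feasible, $\hat C_H(\beta^+)\ge\hat C_H(\beta^*)$. By (13) and Markov's inequality,
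$$P(\gamma/2<\|\beta^+-\beta^*\|\le\gamma)\le C\rho/\gamma .$$
Summing over $\gamma=2^jT\rho$, $j\ge1$, proves the first claim. For $H\equiv1$, the restriction $\gamma\le2r$ is unnecessary, and the same proof applies with $\kappa=\bar\kappa=1$. ∎

### S3 Proof of Theorem 1

*Part (b).* We may assume $T\ge C$. Consider a stage with threshold $T$ whose input ball contains $\beta^*$. Apply Lemma 3, and then Lemma 4 conditionally on the first sample. Lemma 1 gives $1/m\le C\delta_m(r)$. So with probability at least $1-C/T$,
$$\|\beta^+-\beta^*\|\le CT^4\delta_m(r)\le T^5\delta_m(r)\le\hat\rho\le CT^7\delta_m(r). \tag{14}$$
On this event the output ball contains $\beta^*$, and its radius lies between $\min(r,\hat\rho)$ and $2\hat\rho$.

By Lemma 4, the initial ball contains $\beta^*$ with probability at least $1-C/\sqrt n$. The stages use fresh data. Given initial coverage, (14) therefore holds at every stage, except with probability at most $\sum_kC/(2^kT)\le C/T$.

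Let $r_k$ be the radius entering stage $k$, let $r_0=\hat r_T$, and put $x_k=\max(1,r_k/\delta_n)$. Lemma 1 gives $\delta_{m_k}\le C2^k\delta_n$. Its last inequality and (14) then give
$$x_{k-1}\le CT^7\,2^{8k}\,x_k^{1/2}.$$
Since $x_{k_n}\le Cn$ and $2^{k_n}\ge\log n$,
$$x_0\le(Cn)^{2^{-k_n}}\prod_{k\ge1}(CT^72^{8k})^{2^{1-k}}\le CT^{14}.$$
This proves (b). Since $\delta_m(r)\ge\delta_n$, the same event also gives
$$\hat r_T\ge\min(h_0,T^5\delta_n). \tag{15}$$

*Part (a).* All runs share the initial estimator. Fix $j\le\lceil\log_2n\rceil$. With probability at least $1-C2^{-j}-C/\sqrt n$, the conclusion of (b) holds for every run $T=2^l$ with $l\ge j$. Then $\beta^*\in\bigcap_{l\ge j}\mathcal B_l$, so $\hat\beta\in\mathcal B_j$ and $\|\hat\beta-\beta^*\|\le C2^{14j}\delta_n$.

The error never exceeds $2$, so only $C\le t\le2/\delta_n\le Cn$ needs consideration. Choose the largest $j$ with $C2^{14j}\le t$, and note that $n^{-1/2}\le Ct^{-1/14}$.

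*Part (c).* The bounds follow from Lemma 1. As $t\to\infty$, each cell with $Q(I)>0$ is eventually halved, and cells with $Q(I)=0$ contribute nothing. So $\mathcal I_t$ increases to $\sup_j\|q_j\|_2^2$, where $q_j$ equals $Q(I)/|I|$ on the cells of length $h_02^{-j}$. The $q_j$ form a martingale. It is bounded in $L^2$ exactly when $dQ$ has an $L^2$ density on $\mathcal J$, and it then converges to that density in $L^2$.

*Part (d).* Let $\bar Q$ interpolate $Q$ linearly on the cells of $\mathcal P_n$ and be constant on each side of $\mathcal J$. Then $\bar Q\in\mathcal N_n(Q)$ and $\|\bar Q'\|_2^2=\mathcal I_n$.

Take a unit vector $\beta$ with $\|\beta-\beta^*\|=2c_1\delta_n\le h_0$. The unlabeled data have the same law under $P_{\beta,\bar Q}$ and $P_{\beta^*,\bar Q}$. By Lemma 2, the Kullback–Leibler divergence between the two laws of the full data is at most
$$\frac n2E\{\bar Q(\beta'X)-\bar Q(S)\}^2\le Cc_1^2\,n\delta_n^2\mathcal I_n=Cc_1^2 .$$
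For small $c_1$, Pinsker's inequality bounds their total variation distance by $1/2$. The open balls of radius $c_1\delta_n$ around $\beta$ and $\beta^*$ are disjoint. So one of the two error probabilities is at least $1/4$. ∎

### S4 Proof of Theorem 2

We have $\beta^{*\prime}U=0$. For nonzero $u\perp\beta^*$, the variable $u'X$ has a conditional density given $S$, so $u'U\ne0$ almost surely. Since $P\{Q'(S)>0\}>0$, the range of $\mathbf M$ is $\beta^{*\perp}$.

*Training estimates.* Lemma 4 gives $\|\tilde\beta-\beta^*\|=O_p(n^{-1/2})$. The functions $\hat\mu_a$ and $\hat w$ are bounded and consistent in $L^2(P)$.

By convexity, a ball of radius $g^3/2$ centered in $\mathcal X$ has probability at least $cg^{3p}$. So with probability tending to one, every $\hat Q_j$ with $jg$ in the range of $S$ involves at least $\sqrt n$ subjects. There are $O(1/g)$ averages of that size, each with conditional noise variance $O(n^{-1/2})$. Also $E(V\mid X)=Q(S)+O(n^{-1/2})$ and $|Q(s)-Q(s')|\le\|Q'\|_2|s-s'|^{1/2}$. These averages thus satisfy $\max_j|\hat Q_j-Q(jg)|=O_p(g^{3/2})$.

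On each retained grid interval, $\hat q$ is therefore within $O_p(g^{1/2})$ of the average of $Q'$, uniformly. We may take $Q$ constant on each side of the range of $S$. Then $\|\hat q-Q'\|_2\to0$ in probability.

*The vectors $G_i$.* Condition on the training data. Let $\|\cdot\|_m$ be the empirical $L^2$ norm over the $m$ evaluation subjects, and put $G_i^*=Q'(S_i)U_i$. We claim that
$$\|G-G^*\|_m=o_p(1). \tag{16}$$

Let $\mathsf A$ and $\mathsf A_w$ denote unweighted and $\hat w$-weighted averaging within strata. Then $\|\mathsf A_wz\|_m\le C\|\mathsf A(\hat wz)\|_m\le C\|z\|_m$ for any $z$, and
$$\bar X-\xi(S)=\{\mathsf A_w\xi(S)-\xi(S)\}+\mathsf A_wU .$$
Within a stratum, $S$ varies by at most $\eta+2\|\tilde\beta-\beta^*\|$. Approximating $\xi$ in $L^2$ by a continuous function shows that the first term is $o_p(1)$. For the second, it suffices to bound $\|\mathsf A(wU)\|_m$.

Let $f$ be the density of $X$. The quantity $E\|E(wU\mid\beta'X)\|$ is the $L^1$ norm of the marginal of the integrable function $wUf$ in direction $\beta$. Rotations act continuously on $L^1$, and taking a marginal is an $L^1$ contraction. So this quantity is continuous in $\beta$. It vanishes at $\beta^*$ by the definition of $\xi$. Since $wU$ is bounded, $E(wU\mid\tilde S)\to0$ in $L^2(P)$, in probability.

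Given the $\tilde S_i$, the residuals $w(X_i)U_i-E(wU\mid\tilde S_i)$ are independent, centered and bounded. Their image under $\mathsf A$ has expected squared norm at most $C/(m\eta)\to0$. Thus $\|\bar X-\xi(S)\|_m=o_p(1)$.

The density bound and Lemma 2 give $\|\hat q(\tilde S)-Q'(S)\|_m=o_p(1)$. Since $X-\bar X$ and $U$ are bounded, $U\perp\beta^*$, and $Q'(S)^2$ is integrable, (16) follows.

*Expansion.* Write $R_i=Q(S_i)+\tilde b(X_i)+\tilde\varepsilon_i$ with $E(\tilde\varepsilon_i\mid X_i)=0$. Here
$$|\tilde b|\le C|\varpi-\pi|\big(|\hat\mu_0-\mu_0|+|\hat\mu_1-\mu_1|\big),$$
so $\|\tilde b\|_m=o_p(n^{-1/2})$. Let $s_i$ be the left endpoint of the stratum of subject $i$. Cauchy–Schwarz on each stratum gives $\|Q(\tilde S)-Q(s)\|_m=O_p(\eta)=o_p(n^{-1/2})$. With Lemma 2, this yields
$$R_i=Q(s_i)+Q'(S_i)X_i'(\beta^*-\tilde\beta)+\tilde\varepsilon_i+z_i,\qquad \|z\|_m=o_p(n^{-1/2}).$$
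The vectors $\hat w(X_i)G_i$ sum to zero in each stratum, because $\hat q$ is constant there. So the term $Q(s_i)$ drops out of (6) exactly.

Put $\varepsilon^*=(A-\pi)(Y-\mu_A)/\{\pi(1-\pi)\}$, which has conditional variance $\sigma^2(X)$. The function $E\{(\tilde\varepsilon-\varepsilon^*)^2\mid X\}$ is bounded and tends to zero in probability. A conditional variance calculation, (16), and the identity $E\{wG^*Q'(S)X'\}=\mathbf M$ now give
$$\frac1m\sum_i\hat w(X_i)G_iR_i=\mathbf M(\beta^*-\tilde\beta)+\frac1m\sum_iw(X_i)G_i^*\varepsilon_i^*+o_p(n^{-1/2}).$$

The matrix $m^{-1}\sum\hat w(X_i)G_iG_i'$ converges to $\mathbf M$ and annihilates $\tilde\beta$. Its rank is thus $p-1$ with probability tending to one, and its Moore–Penrose inverse converges to $\mathbf M^\dagger$. Also $\mathbf M^\dagger\mathbf M(\beta^*-\tilde\beta)=\beta^*-\tilde\beta+O_p(1/n)$. Hence (6) equals
$$\beta^*+\mathbf M^\dagger\frac1m\sum_iw(X_i)G_i^*\varepsilon_i^*+o_p(n^{-1/2}).$$
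Average the two halves. The linear term is orthogonal to $\beta^*$, so normalization changes the average by $o_p(n^{-1/2})$. Since $\operatorname{Var}(wG^*\varepsilon^*)=\mathbf M$, the central limit theorem gives the stated limit.

*Lower bound.* Truncate $\varepsilon^*$ at a large level and center it given $(X,A)$. Call the result $\varepsilon^\circ$, and put $\zeta=\varepsilon^\circ/E(\varepsilon^\circ\varepsilon^*\mid X)$. By the third-moment bound and $\sigma^2\ge1/K$, the variable $\zeta$ is bounded, and $E(\zeta^2\mid X)\to w(X)$ uniformly as the truncation level grows.

Let $\xi_0$ be a bounded Lipschitz function. For small $u\perp\beta^*$, define
$$\beta_u=\frac{\beta^*+u}{\|\beta^*+u\|},\qquad Q_u(s)=Q\{s-u'\xi_0(s)\},\qquad dP_u=\big[1+\{Q_u(\beta_u'X)-Q(S)\}\zeta\big]dP .$$
The link $Q_u$ is nondecreasing. Since $Q$ is uniformly continuous, the bracket tends to one uniformly, and $P_u$ is a probability law. It has the same marginal of $(X,A)$ as $P$. Its contrast is $Q_u(\beta_u'X)$, because $E(\zeta\varepsilon^*\mid X)=1$.

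By Lemma 2, this submodel is differentiable in quadratic mean. Its score in direction $u$ is $\zeta Q'(S)u'\{X-\xi_0(S)\}$, and $\mathcal U$ is ancillary. By the convolution theorem (van der Vaart, 1998, Theorem 8.8), the limit covariance of a regular estimator dominates the inverse Fisher information on $\beta^{*\perp}$. Let the truncation level grow, and let $\xi_0\to\xi$ in $L^2\{Q'(S)^2dP\}$. The Fisher information tends to $\mathbf M$, so $\Sigma\succeq\mathbf M^\dagger$. ∎

### S5 Proof of Theorem 3

Let $\tau$ be the population version of $\hat\tau$. Balls form a VC class and $EV^2<\infty$, so $\hat\tau-\tau=O_p(n^{-1/2})$. Since $E(V\mid X)=D(X)$, model (1) implies $\tau\le0$.

Conversely, suppose that $\tau\le0$. Each pair of balls is admissible for an open set of $\beta$. The population supremum is therefore lower semicontinuous and attains its minimum at some $\beta$. By the Lebesgue–Besicovitch differentiation theorem, there is a set $\Omega$ of probability one on which $\beta'x_1<\beta'x_2$ implies $D(x_1)\le D(x_2)$.

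Put $F(s)=\sup\{D(x):x\in\Omega,\ \beta'x<s\}$. Then $F(\beta'x)\le D(x)\le F(\beta'x+)$ on $\Omega$. Since $F$ has countably many jumps and $\beta'X$ has no atoms, (1) holds. So $\tau>0$ whenever (1) fails, which proves (a).

Under (1), $P(\hat\tau\le n^{-1/4})\to1$. On that event $\|\hat\beta_{\rm c}-\hat\beta\|\le\hat r_{T_n}$, so Theorem 1(a) and (b) give (b).

Under Condition 4, $\delta_n\asymp n^{-1/2}$, and (15) shows that $\sqrt n\,\hat r_{T_n}\to\infty$ in probability. Meanwhile $\|\hat\beta_{\rm eff}-\hat\beta\|=O_p(n^{-1/2})$. Hence $P(\hat\beta_{\rm c}=\hat\beta_{\rm eff})\to1$, and Theorem 2 gives (c). ∎
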